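# Sample-Efficient Policy Gradient Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-only Policy Gradient (PG) methods attain the optimal $\epsilon^{-2}$ sample complexity, but their guarantees grow polynomially in $1/\mu$, where $\mu$ is the smallest eigenvalue of the Fisher information matrix. We prove that no lightweight method can reduce this dependence to a polylogarithmic one. We construct two-action problems with a $d$-dimensional log-linear policy and no approximation error. One natural gradient step solves them with $\mathcal O(d)$ trajectories and $\mathcal O(d^2)$ words of $\log(1/\mu)$ bits. In contrast, once $\log(1/\mu)\gtrsim dm(m+\log d)$, every algorithm with a small constant times $d^2/m^3$ words needs $2^m$ trajectories to beat random guessing. Nearly quadratic memory is therefore necessary for polynomial sample complexity, and methods that store a constant number of vectors need $2^{\Omega(d^{1/3})}$ trajectories. The bound assumes nothing about the update rule or its running time. It extends to noiseless Gaussian linear regression, where it is, to our knowledge, the first superpolynomial memory–sample lower bound.

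**Table 1.** Memory and trajectories needed for an $\epsilon$-optimal policy. Memory is counted in stored numbers. The first three rows assume uniform Fisher non-degeneracy and hide horizon and regularity constants. The last three concern the problems of Section 3, with $\mu$ exponentially small in the lower bounds.

| Algorithm | Memory | Complexity |
|---|---|---|
| HARPG (Fatkhullin et al., 2023) | $\mathcal O(d)$ | $\mathrm{poly}(1/\mu)\,\tilde{\mathcal O}(\epsilon^{-2})$ |
| ANPG (Mondal and Aggarwal, 2024) | $\mathcal O(d)$ | $\mathrm{poly}(1/\mu)\,\epsilon^{-2}$ |
| LVR-PG (Cesani et al., 2026) | $\mathcal O(d)$ | $\tilde{\mathcal O}(\mu^{-3}\epsilon^{-2})$ |
| One natural gradient step (Theorem 5.1) | $\mathcal O(d^2)$ | $\mathcal O(d\epsilon^{-2})$ |
| **Any algorithm (Theorem 3.3)** | $10^{-7}d^2/m^3$ | at least $2^m$ |
| **Any algorithm (Corollary 5.2)** | $\mathcal O(d)$ | $2^{\Omega(d^{1/3})}$ |

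## 1 Introduction

Policy Gradient (PG) methods drive much of modern Reinforcement Learning (RL), including the post-training of language models (Schulman et al., 2017; Shao et al., 2024). At that scale, memory decides which optimizers can be used. A few vectors of the size of the parameter are affordable. The $d\times d$ Fisher Information Matrix (FIM) of the Natural Policy Gradient (NPG; Kakade, 2001) is not.

Recent theory suggests that little is lost by giving up this matrix. Under Fisher Non-Degeneracy (FND; Liu et al., 2020), the optimal $\epsilon^{-2}$ rate is attained with Hessian-vector products (Fatkhullin et al., 2023), with an inner stochastic gradient loop (Mondal and Aggarwal, 2024), and with variance-reduced gradients alone (Cesani et al., 2026). The last work also proves an $\Omega(\epsilon^{-2})$ lower bound, and observes that this bound gives no reason to consider curvature information necessary.

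All these guarantees are polynomial in $1/\mu$, where $\mu$ bounds the eigenvalues of the FIM from below. This quantity can be exponentially small even for linear features. Exact NPG is invariant under linear changes of the features, and so is unaffected by it (Agarwal et al., 2021). Particular first-order rules are known to be exponentially slow (Li et al., 2023), but such results leave room for a better rule.

A lower bound for every first-order rule cannot rest on what the rule observes. A single stochastic gradient reveals the score of the policy, and the scores determine the FIM. The difference between the two families lies in what they *store*.

Memory–sample lower bounds were conjectured by Steinhardt et al. (2016), and proved for parity learning and related discrete problems by Raz (2016) and Garg et al. (2018). Much less is known for least squares, which is the problem NPG solves at each step. For isotropic Gaussian data and subquadratic memory, Sharan et al. (2019) proved that $\Omega(d\log\log(1/\epsilon))$ samples are needed, and OpenAI (2026) obtained $\Omega(d\log(1/\epsilon))$. Sharan et al. also conjectured a much larger cost, polynomial in the condition number, for ill-conditioned data. Dagan et al. (2019) proved quadratic space bounds for one pass over a given system. Marsden et al. (2022) and Blanchard (2024) proved memory–query tradeoffs for nonsmooth convex optimization and feasibility problems. None of these results excludes a least-squares method with nearly linear memory and $\mathrm{poly}(d,\log(1/\mu))$ independent samples.

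We ask whether such a method exists, for least squares or for policy optimization, and show that it does not.

**Original Contributions.**

- In Section 3, we prove that algorithms with about $d^2/m^3$ words of memory need $2^m$ trajectories, already with one decision per trajectory, two actions and deterministic rewards.
- In Sections 4 and 5, we compare this with a standard analysis of one NPG step. Together, the two bounds determine the memory needed for polynomial sample complexity up to logarithmic factors.
- In Section 5.1, we extend the lower bound to Gaussian linear regression, and hence to Gaussian policies with a constant FIM and a strongly concave objective.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, also for matrices, and $\|\cdot\|_{\rm op}$ for the operator norm. A *contraction* is a matrix with operator norm at most one. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. Logarithms are in base two, and $C$ denotes a universal constant.

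**Interaction Protocol.** We consider Markov Decision Processes (MDPs) with one decision per trajectory. The agent observes a state $x\in\mathbb R^d$ drawn from an unknown distribution, plays $a\in\{-1,1\}$, and receives a reward $R\in\{-1,1\}$. The process then enters an absorbing state with no reward, so the discount factor plays no role. We write $J(\pi)$ for the expected reward of a policy $\pi$ and $J^*$ for its supremum.

**Policy Gradients.** The log-linear policy $\pi_\theta(a\mid x)\propto\exp(a\,\theta^\top x)$ has score
$$\nabla_\theta\log\pi_\theta(a\mid x)=(a-\tanh\theta^\top x)\,x .$$
The FIM $F(\theta)$ is the second moment matrix of the score, and the natural gradient is $F(\theta)^{-1}\nabla_\theta J(\pi_\theta)$.

**Memory-Bounded Algorithms.** An algorithm with $M$ bits of memory is in one of at most $2^M$ states between trajectories. In each trajectory, it chooses its action from its memory state and $x$. It then chooses its next memory state from the current one and $(x,a,R)$. After $n$ trajectories it maps its memory state to a policy $\hat\pi$, which need not be log-linear.

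All these maps may be randomized, time-dependent and arbitrarily expensive to compute. We only require measurability. Anything kept between trajectories counts as memory, including a critic or a replay buffer.

## 3 Learning Framework

**Assumptions.** We work under conditions that are favourable to PG.

**Assumption 3.1 (Exact Compatibility).** Almost surely $\|x\|\le1$, and there is $w\in\mathbb R^d$ with $\mathbb E[R\mid x,a]=a\,w^\top x$.

**Assumption 3.2 (Non-Degeneracy at Initialization).** $F(0)=\mathbb E[xx^\top]\succeq\mu I$.

Under Assumption 3.1, the score is bounded by $2$ and is $1$-Lipschitz in $\theta$. The advantage function of every $\pi_\theta$ equals $w^\top\nabla_\theta\log\pi_\theta$, so the compatible function approximation error is zero. Exploration is not an issue, since the uniform policy covers every policy within a factor of two.

We set $b=\log(1/\mu)$ and call $b$ bits a *word*. This is the natural unit: since $\mu\|w\|^2\le1$, a near-optimal parameter can be written with $\mathcal O(b+\log(d/\epsilon))$ bits per coordinate.

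**Lower Bound for Policy Optimization.** Our main result is the following.

**Theorem 3.3 (Memory–Sample Lower Bound).** *There is a universal constant $C_0$ with the following property. Let $1\le m\le d/10^4$ be an integer and let $b\ge C_0\,dm(m+\log d)$. There is a distribution over MDPs satisfying Assumptions 3.1 and 3.2, with deterministic rewards and $J^*=1$, such that every algorithm with*
$$M\le10^{-7}\,\frac{d^2b}{m^3}$$
*bits of memory and $n<2^m$ trajectories has $\mathbb E[J(\hat\pi)]\le2^{-d}$.*

*Proof sketch.* The full proof is in Appendix C.

**Part I: Nested Masks.** A layer maps a vector $v$ to $(z,\,Uz+\delta v)$. Here $U$ is a fixed secret matrix, $z$ is a fresh Gaussian vector called the *pad*, and $\delta$ is small. The state is obtained by applying $m$ layers to the optimal action. This action is a linear function of the state, and the FIM has eigenvalues on $m+1$ widely separated scales.

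**Part II: Small Memory Forces Low Rank.** View the transition matrix of the algorithm over a time window as a function of the matrix of masked vectors $v$. Suppose the pads in the window span only a small part of their space. We show that the transition matrix then behaves like a function whose Fourier transform is supported on low-rank matrices. Informally, the algorithm can use only a few linear combinations of the coordinates, and a few linear combinations of the samples. This holds for all initial memory states at once, including those that contain information about $U$.

**Part III: Low Rank Doubles the Window.** Such a function cannot distinguish a Gaussian matrix from a suitable *signed* measure on low-rank matrices. The pads of the next layer are part of the masked vectors, so we may replace them by low-rank matrices in each of two consecutive windows. Part II then applies to the next layer on the union of the two windows. After $m$ layers, the window contains all $2^m$ trajectories. ∎

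The proof adapts several known ideas. Recursion over scales appears in Blanchard (2024), in a model with explicit queries. Merging windows is the pattern of the generator of Impagliazzo et al. (1994), and signed distributions were used for branching programs by Braverman et al. (2018). Appendix A credits the remaining ingredients.

**Matching the Lower Bound.** The problems of Theorem 3.3 are statistically easy. We show next that memory for one FIM is enough to solve them.

## 4 The One-Step NPG Algorithm

The algorithm plays the uniform policy, accumulates the empirical FIM and the REINFORCE gradient in fixed-point arithmetic, and takes one long natural gradient step.

**Algorithm 1.** *Input:* $n,\mu$.

1. Set $\hat F=0$ and $\hat g=0$.
2. For $i=1,\dots,n$:
   - Observe $x_i$, play a uniformly random $a_i$, and receive $R_i$.
   - Obtain $\tilde x_i$ by truncating each coordinate of $x_i$ to $\lceil\log(n\sqrt{d/\mu})\rceil$ binary places.
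   - Add $\tilde x_i\tilde x_i^\top$ to $\hat F$ and $R_ia_i\tilde x_i$ to $\hat g$.
3. Return $\pi_\theta$ with $\theta=\sqrt n\,(\hat F+\mu I)^{-1}\hat g$.

## 5 Convergence and Optimality

The following guarantee is a standard leave-one-out bound, in the style of Forster and Warmuth (2002). We prove it in Appendix B to account for the precision.

**Theorem 5.1 (Convergence of One-Step NPG).** *Under Assumptions 3.1 and 3.2, Algorithm 1 uses $\mathcal O(d^2(b+\log(nd)))$ bits and guarantees $J^*-\mathbb E[J(\pi_\theta)]\le14\sqrt{d/n}$.*

We say that an algorithm *succeeds* if its expected gap is at most $1/2$ on every MDP satisfying the two assumptions.

**Corollary 5.2 (Optimal Memory).**

1. *Let $n\ge784d$, $m=\lceil\log(n+1)\rceil\le d/10^4$ and $b\ge2C_0dm^2$. The least memory needed to succeed with $n$ trajectories is between $\Omega(d^2/\log^3n)$ and $\mathcal O(d^2)$ words.*
2. *Let $d$ be large, $b\ge d^2$ and $1\le q\le10^{-7}d$. An algorithm with $qd$ words needs $2^{\Omega((d/q)^{1/3})}$ trajectories to succeed.*

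*Proof.* The first claim combines Theorems 3.3 and 5.1. For the second, apply Theorem 3.3 with $m=\lfloor(10^{-7}d/q)^{1/3}\rfloor$. ∎

**Remark (Algorithms Covered).** When run with $\mathcal O(1)$ words per stored number, LVR-PG, HARPG, ANPG, Adam, and actor-critic methods with a linear critic trained by stochastic gradients all have $q=\mathcal O(1)$. This holds for every step size and batch size, because a batch gradient is a running sum. Adding a preconditioner of rank $d^{0.99}$, or a replay buffer of $d^{0.99}$ trajectories, still leaves a lower bound of $2^{d^{\Omega(1)}}$.

### 5.1 On Fisher-Non-Degeneracy

The FIM of a softmax policy degenerates as $\theta$ grows, and its objective is not concave. Neither fact is responsible for the lower bound.

**Theorem 5.3 (Gaussian Linear Regression).** *Let $d,m,b,M$ be as in Theorem 3.3. Consider an algorithm with $M$ bits that reads fewer than $2^m$ independent samples $(x,w^\top x)$ with $x\sim\mathcal N(0,\Sigma)$, and returns a predictor $\hat y$. There exist $\Sigma$ and $w$, with $\mu I\preceq\Sigma\preceq I$ and $w^\top\Sigma w=1$, such that on a fresh sample*
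$$\mathbb E[(\hat y(x)-w^\top x)^2]\ge0.9 .$$

The zero predictor has error $1$, while $d$ stored samples determine $w$.

Now take the Gaussian policy $a\sim\mathcal N(\theta^\top x,1)$ with reward $-(a-w^\top x)^2$. Its FIM equals $\Sigma$ for every $\theta$, so FND holds uniformly. Its objective is strongly concave, with gap $(\theta-w)^\top\Sigma(\theta-w)$ to the best parameter. One regression sample suffices to simulate one trajectory, so Theorem 5.3 bounds the expected gap from below by $0.9$.

## 6 Conclusions

First-order PG methods can be optimal in $\epsilon$ and still need superpolynomially more trajectories than NPG. Closing this gap requires nearly as much memory as the FIM itself.

Our bound is superpolynomial in both $d$ and $\log(1/\mu)$, but it needs $\mu\le2^{-d\,\mathrm{polylog}(d)}$. It does not establish a lower bound polynomial in $1/\mu$, and it leaves the conjecture of Sharan et al. (2019) open for polynomial condition numbers. The restriction comes from the total variation of our signed measures and from dimension-dependent constants. Reducing these losses is a natural next step.

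## A Intermediate Results

**Parameters.** With $d,m,\mu$ as in Theorem 3.3, set
$$r=\Big\lfloor\frac{d-1}{2500m}\Big\rfloor,\quad h=50r,\quad N=2^m,\quad \lambda=\mu^{-1/(11m)},\quad\delta=\lambda^{-4},\quad L=40h+\sqrt{2r\ln\lambda}.$$
Then $r\ge\max\{2,d/(5000m)\}$, so the memory bound gives $2^M\le\lambda^{hr}$.

The letter $B$ denotes a factor of the form $(Nd\log\lambda)^{Ch^2}$, where the universal constant $C$ may change from line to line. We have $mh^2\le dr$ and $\log\lambda\ge C_0d(m+\log d)/11$. For $C_0$ large enough, therefore,
$$\lambda\ge\max\{2^{3d},(2L)^{1000}\},\qquad(2B)^{m}\le\lambda^{r/2}.\tag{1}$$

Let $\mathbb X=\mathbb R^{h\times40h}$, with unit ball $\mathbb B$ and standard Gaussian measure $\mathsf g$. Gaussian concentration gives $\mathsf g(L\mathbb B)\ge1-\lambda^{-r}$. We write
$$\hat\nu(\Xi)=\int e^{i\langle\Xi,X\rangle}\nu(dX),\qquad D(W)=\det(I+WW^\top)^{1/2}.$$
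Note that $D(W)=D(W^\top)\ge\|W\|$. Finally, $\|\cdot\|_{\rm row}$ is the largest absolute row sum of a matrix. It is submultiplicative and equals one on stochastic matrices.

A finite measure $\nu$ on $\mathbb B$ is *$(\alpha,\tau)$-spread* if
$$\nu(X_0+T\mathbb B)\le\alpha|\det T|^\tau$$
for every $X_0\in\mathbb X$ and every invertible $h\times h$ contraction $T$. In particular, its mass is at most $\alpha$.

**Lemma A.1 (Gaussian Integrals).** *If $\nu$ is $(\alpha,\tau)$-spread, then for every $W$ with $h$ rows and every $\Xi$,*
$$\int e^{-\|W^\top X-\Xi\|^2/4}\,\nu(dX)\le B\alpha D(W)^{-\tau}.$$

*Proof.* Let $\Delta=(I+WW^\top)^{1/2}$, and let $X_0$ minimize $\|W^\top X-\Xi\|^2+\|X\|^2$. Completing the square gives $\|W^\top X-\Xi\|^2\ge\|\Delta(X-X_0)\|^2-1$ on $\mathbb B$. Tile $\mathbb X$ by cubes of diameter one. The preimage of each cube under $X\mapsto\Delta(X-X_0)$ has measure at most $\alpha D(W)^{-\tau}$. The suprema of $e^{-\|\cdot\|^2/4}$ over the cubes sum to at most $(Ch)^{40h^2}$. ∎

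The next lemma is a real analogue of the inner-product extractor of Chor and Goldreich (1988).

**Lemma A.2 (Smoothness of Products).** *Let $\nu'$ be a $(2,36h)$-spread probability measure, and put*
$$\beta(X)=\int_{\mathbb R^{h\times h}}\|W\|^r\,|\hat\nu'(W^\top X)|\,dW .$$
*If $\nu$ is $(\alpha,12h)$-spread, then $\int\beta\,d\nu\le B\alpha$.*

*Proof.* Fix $W$, and write $D=D(W)$ and $\Delta=(I+W^\top W)^{1/2}$. Let $\nu''=e^{\|\cdot\|^2/2}\nu'\le2\nu'$. Then $\hat\nu'$ is the convolution of $\hat\nu''$ with $\mathsf g$. By Jensen's inequality,
$$\int|\hat\nu'(W^\top X)|^2\nu(dX)\le\int|\hat\nu''(\Xi)|^2\int e^{-\|\Xi-W^\top X\|^2/2}\,\nu(dX)\,d\Xi .$$
For $X\in\mathbb B$ we have $\|\Delta^{-1}\Xi\|\le\|\Xi-W^\top X\|+1$, so $\|\Xi-W^\top X\|^2\ge\|\Delta^{-1}\Xi\|^2/2-1$. Apply this to half of the exponent, and Lemma A.1 to the other half. The inner integral is then at most $B\alpha D^{-12h}e^{-\|\Delta^{-1}\Xi\|^2/8}$. Moreover,
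$$\int|\hat\nu''(\Xi)|^2e^{-\|\Delta^{-1}\Xi\|^2/8}d\Xi=(8\pi)^{20h^2}D^{40h}\iint e^{-2\|\Delta(X'-X'')\|^2}d\nu''d\nu''\le BD^{4h}.$$
The inequality uses $\|\Delta V\|\ge\|WV\|$ and Lemma A.1 for $\nu'$ and $W^\top$.

Hence $\int|\hat\nu'(W^\top X)|^2d\nu\le B\alpha D^{-8h}$. By Cauchy–Schwarz, $\int|\hat\nu'(W^\top X)|\,d\nu\le B\alpha D^{-4h}$. Since $\|W\|^r\le D^h$, Lemma D.1 completes the proof. ∎

The following lemma uses the Fourier argument for random projections of Kaufman (1968).

**Lemma A.3 (Random Slices).** *Let $\nu$ be a $(2,36h)$-spread probability measure. There is a Borel set $\mathcal G\subseteq L\mathbb B$ with $\mathsf g(\mathcal G)\ge1-2\lambda^{-r}$ and the following property. For all $A\in\mathcal G$ and Borel $E\subseteq\mathbb R^{h\times h}$, the restriction of $\nu$ to $\{X:XA^\top\in E\}$ is $(B\lambda^r\mathrm{vol}(E),12h)$-spread.*

*Proof.* Let $\Lambda$ be a standard Gaussian $13h\times40h$ matrix. By Fourier inversion, the density of $X\Lambda^\top$ under $X\sim\nu$ is bounded by
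$$\rho(\Lambda)=\int_{\mathbb R^{h\times13h}}|\hat\nu(W\Lambda)|\,dW,$$
whenever this is finite. Lemma A.1 gives
$$\mathbb E|\hat\nu(W\Lambda)|^2=\iint e^{-\|W^\top(X-X')\|^2/2}\,d\nu\,d\nu\le BD(W)^{-36h}.$$
Thus $\mathbb E\rho\le B\int D(W)^{-18h}dW\le B$ by Lemma D.1.

Split $\Lambda$ into its first $h$ rows $A$ and its other $12h$ rows $\Lambda'$. Let $\mathcal G=\{A\in L\mathbb B:\mathbb E[\rho\mid A]\le\lambda^r\mathbb E\rho\}$. It has the stated measure by Markov's inequality. For $A\in\mathcal G$, Markov's inequality also provides a $\Lambda'$ with $\|\Lambda'\|\le40h$ and $\rho\le4\lambda^r\mathbb E\rho$, since these conditions fail with probabilities at most $0.3$ and $0.25$.

If $XA^\top\in E$ and $X\in X_0+T\mathbb B$, then $X\Lambda^\top$ lies in a set of volume at most $\mathrm{vol}(E)(80h)^{12h^2}|\det T|^{12h}$. Multiplying by the density bound proves the claim. ∎

A *cell* $(X_0,T,\nu)$ is the law of $X_0+TX$ with $X\sim\nu$, subject to two conditions:

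- $\nu$ is a $(2,36h)$-spread probability measure.
- $T$ is invertible, $\|T\|_{\rm op}\le L$, and at most $r$ singular values of $T$ are below $1/\lambda$.

The next lemma is a multiscale version of the density-restoring decompositions of communication complexity (Göös et al., 2016).

**Lemma A.4 (Decomposition into Cells).** *Every measure $\nu_0\le\mathsf g$ on $L\mathbb B$ is a finite positive combination of cells, plus a positive remainder of mass at most $\zeta=\lambda^{-hr-2r}$.*

*Proof.* Suppose $\nu_0$ has mass above $\zeta$. Consider the ratio
$$\nu_0(X_0+T\mathbb B)\,/\,|\det T|^{36h}$$
over all $X_0$ and all invertible $T$ with $\|T\|_{\rm op}\le L$. At $(0,LI)$ it is at least $\zeta L^{-36h^2}$. Since $\mathsf g(X_0+T\mathbb B)\le|\det T|^{40h}$, it is always at most $|\det T|^{4h}$. Choose a pair attaining at least half of the supremum. Then $|\det T|^{4h}\ge\zeta L^{-36h^2}/2$.

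If more than $r$ singular values of $T$ were below $1/\lambda$, we would have $|\det T|^{4h}\le L^{4h^2}\lambda^{-4hr}$. The two bounds would give $\lambda^{2hr}\le2L^{40h^2}$, contradicting (1).

Restrict $\nu_0$ to $X_0+T\mathbb B$, normalize it, and pull it back to $\mathbb B$. For every invertible contraction $T'$, the matrix $TT'$ is admissible in the supremum, so the resulting measure is $(2,36h)$-spread. We have found a cell of mass at least $(\zeta L^{-36h^2}/2)^{10}$. Remove it and repeat. The process stops after finitely many steps. ∎

Let $k=3r$. Fix $\ell\in\{\max(h,N),\max(h,N)+1\}$ with $\ell-k$ even. Let $\sigma_1$ be the law of $(GG^\top)^{1/2}\Omega_0$, where $G$ is a standard Gaussian $h\times\ell$ matrix and $\Omega_0$ is an independent uniform orthogonal matrix. By the polar decomposition, if $\Gamma\sim\sigma_1$ and $\Omega$ is an independent uniform $h\times\ell$ matrix with orthonormal rows, then $\Gamma\Omega$ is standard Gaussian.

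The next lemma is a quantitative Radon inversion. For related inversion formulas, see Grinberg and Rubin (2004).

**Lemma A.5 (Low-Rank Imitation).** *There is a signed measure $\sigma_0$ on the $h\times h$ matrices of rank at most $k$ such that $\sigma=\sigma_1-\sigma_0$ satisfies $\hat\sigma(W)=0$ whenever $\mathrm{rank}\,W\le k$. Moreover,*
$$\int(1+\|\Gamma\|)^{2h^2}\,(\sigma_1+|\sigma_0|)(d\Gamma)\le B .$$

*Proof.* Let $p$ be the probability density on $\mathbb R^{k\times k}$ proportional to $(\det\Gamma)^{\ell-k}e^{-\|\Gamma\|^2/2}$. Under $p$, the matrix $\Gamma\Gamma^\top$ has the Wishart law with $\ell$ degrees of freedom.

The transform $\hat p(\Xi)$ is $e^{-\|\Xi\|^2/2}$ times a real polynomial of degree at most $k\ell$. This polynomial is invariant under left multiplication by orthogonal matrices. Every such invariant is a polynomial in the entries of $\Xi^\top\Xi$ (Weyl, 1939). So $\hat p(\Xi)=q(\Xi^\top\Xi)e^{-\|\Xi\|^2/2}$ with $\deg q\le k\ell/2$.

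Define $\psi$ on $\mathbb R^{h\times k}$ by the same formula, and let $\tilde p$ be its inverse Fourier transform. It is real because $\psi$ is real and even. For $V\in\mathbb R^{h\times k}$ with orthonormal columns, we have $\psi(V\Xi)=\hat p(\Xi)$. Hence $|\psi|\le1$, and the image of $\tilde p$ under $\tilde\Gamma\mapsto V^\top\tilde\Gamma$ is $p$.

Let $\sigma_0$ be the signed law of $\tilde\Gamma\Omega'$, where $\tilde\Gamma\sim\tilde p$ and $\Omega'$ is an independent uniform $k\times h$ matrix with orthonormal rows. Under both $\sigma_0$ and $\sigma_1$, the law of $V^\top\Gamma$ is a probability measure that is invariant under right multiplication by orthogonal matrices. Its Gram matrix has the same Wishart law in both cases, so the two laws coincide. Every $W$ of rank at most $k$ has the form $VW'$, which gives $\hat\sigma(W)=0$.

Both $\psi$ and $\tilde p$ have the form required by Lemma D.2, with degree at most $k\ell$ in dimension $hk$. By that lemma and Markov's inequality, half of $\|\psi\|_{L^2}^2$ lies in a ball of radius $Ch\ell$. Since $|\psi|\le1$, we get $\|\psi\|_{L^2}\le B$, and Plancherel's theorem gives $\|\tilde p\|_{L^2}\le B$. By Cauchy–Schwarz and Lemma D.2,
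$$\int(1+\|\tilde\Gamma\|)^{2h^2}|\tilde p|\le\big\|(1+\|\cdot\|)^{-hk}\big\|_{L^2}\,\big\|(1+\|\cdot\|)^{2h^2+hk}\,\tilde p\big\|_{L^2}\le B .$$
For $\sigma_1$, the bound is a moment estimate for $\|G\|$. ∎

We use the vanishing of $\hat\sigma$ in the following form.

> $(\star)$ Let $\mathcal L$ be a linear map such that every linear functional of $\mathcal L(\Gamma)$ equals $\langle W,\Gamma\rangle$ for some $W$ of rank at most $3r$. Then the image of $\sigma$ under $\mathcal L$ has zero Fourier transform. Hence every $|\sigma|$-integrable function of $\mathcal L(\Gamma)$ has $\sigma$-integral zero.

The next lemma is the only place where the memory bound is used.

**Lemma A.6 (Compression).** *Let $S\le\lambda^{hr}$, and let $\Psi$ be a continuous map from $\mathbb X\times\mathbb R^{h\times h}$ to the $S\times S$ stochastic matrices. For independent $U,A\sim\mathsf g$ and every $t\ge1$,*
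$$\mathbb E_U\Big\|\int\mathbb E_A\,\Psi(A,\,UA^\top+t\delta\Gamma)\;\sigma(d\Gamma)\Big\|_{\rm row}\le B\,t^{2h^2}\lambda^{-r}.$$

*Proof.* Throughout, $P=t\delta\Gamma$.

**Step 1: Decomposing the law of $U$.** The norm inside the expectation is always at most $B$. Partition $L\mathbb B$ into $S$ sets according to the first row that attains this norm, and apply Lemma A.4 to the restriction of $\mathsf g$ to each set. The cells miss a total mass of at most $\lambda^{-r}+S\zeta\le2\lambda^{-r}$.

It therefore suffices to bound the expected absolute sum of one fixed row $i$, when $U=U_0+T_0X$ and $X\sim\nu$ for one cell $(U_0,T_0,\nu)$. Take $\mathcal G$ from Lemma A.3 for this $\nu$. Discarding $A\notin\mathcal G$ costs at most $B\lambda^{-r}$. Define
$$f_s(A,Y)=\Psi_{is}(A,\,U_0A^\top+T_0Y)\,\mathbf 1\{A\in\mathcal G\}.$$
The remaining integrand is $f_s(A,XA^\top+T_0^{-1}P)$, and $\sum_sf_s\le1$.

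**Step 2: Fixing the second argument.** Let $\chi$ be the uniform density on a centred ball of radius at most one in $\mathbb R^{h\times h}$. Put
$$\mathcal E(Y)=\int\nu(dX)\sum_s\Big|\int\sigma(d\Gamma)\int\chi(Y-T_0^{-1}P-XA^\top)\,f_s(A,Y)\,\mathsf g(dA)\Big| .$$
By Fubini's theorem, $\int\mathcal E(Y)\,dY$ bounds the quantity of Step 1 with each $f_s$ smoothed by $\chi$ in its second argument. By continuity and dominated convergence, it suffices to bound this integral uniformly in the radius.

Fix $Y$, and apply Lemma A.4 to each measure $f_s(\cdot,Y)\,\mathsf g$. Over all $s$, the cells have total weight at most one, and the remainders have total mass at most $\lambda^{-2r}$. For $A\in\mathcal G$, the matrix $XA^\top$ has norm at most $L$, and has density at most $B\lambda^r$ by Lemma A.3. The remainders thus contribute to $\mathcal E(Y)$ at most
$$B\lambda^{-r}\int\mathbf 1\{\|Y-T_0^{-1}P\|\le2L\}\,|\sigma|(d\Gamma).\tag{2}$$

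**Step 3: One cell of the law of $A$.** Let the cell be $(A_0,T,\nu')$, and define $\beta$ from $\nu'$ as in Lemma A.2. That lemma shows that $\beta(X)<\infty$ for $\nu$-almost every $X$.

For such $X$, the matrix $XX'^\top$ with $X'\sim\nu'$ has characteristic function $W\mapsto\hat\nu'(W^\top X)$. It therefore has a $C^r$ density $q_X$, which vanishes outside the unit ball. By Fourier inversion, the Taylor polynomial of $q_X$ of degree $r-1$ has error at most $\beta(X)\|v\|^r$ at displacement $v$. Under the cell, the density of $XA^\top$ is
$$p_X(y)=|\det T|^{-h}\,q_X\big((y-XA_0^\top)T^{-\top}\big).$$
Per unit of weight, the cell contributes to $\mathcal E(Y)$ at most the average over $e\sim\chi$ of
$$\int\nu(dX)\,\Big|\int p_X(y_1)\,\sigma(d\Gamma)\Big|,\qquad y_1=Y-e-T_0^{-1}P.\tag{3}$$

Let $\Pi_0$ and $\Pi$ project onto the left singular vectors of $T_0$ and $T$ with singular value at least $1/\lambda$. Define
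$$P^\sharp=P-\Pi_0P\Pi=(I-\Pi_0)P+\Pi_0P(I-\Pi),\qquad y_2=Y-e-T_0^{-1}P^\sharp .$$
Linear functionals of $P^\sharp$ are given by matrices of rank at most $2r$.

Expand $p_X$ around $y_2$ to degree $r-1$, and evaluate the expansion at $y_1$. Each term is a bounded function of $P^\sharp$ times a monomial in fewer than $r$ entries of $P$. By $(\star)$, each term has $\sigma$-integral zero. Only the Taylor error remains.

Let $\mathcal T(y)=\{X\in\mathbb B:\|(y-XA_0^\top)T^{-\top}\|\le1\}$. If $X$ lies in neither $\mathcal T(y_1)$ nor $\mathcal T(y_2)$, then both $p_X(y_1)$ and the Taylor polynomial vanish. Also,
$$\|(y_1-y_2)T^{-\top}\|=\|T_0^{-1}\Pi_0P\Pi T^{-\top}\|\le\lambda^2\|P\| .$$
The Taylor error is therefore at most
$$|\det T|^{-h}(\lambda^2\|P\|)^r\,\beta(X)\,\big(\mathbf 1_{\mathcal T(y_1)}(X)+\mathbf 1_{\mathcal T(y_2)}(X)\big).\tag{4}$$

**Step 4: Integrating the error.** The cell is carried by $\mathcal G$, so we can fix $A_1\in\mathcal G\cap(A_0+T\mathbb B)$. Every $X\in\mathcal T(y)$ satisfies $\|(y-XA_1^\top)T^{-\top}\|\le2$. This has two consequences:

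- $\mathcal T(y)$ is empty unless $\|y\|\le3L$.
- On $\mathcal T(y)$, the matrix $XA_1^\top$ lies in a set of volume at most $4^{h^2}|\det T|^h$.

By Lemma A.3, the restriction of $\nu$ to $\mathcal T(y)$ is $(B\lambda^r|\det T|^h,12h)$-spread. By Lemma A.2,
$$\int_{\mathcal T(y)}\beta\,d\nu\le B\lambda^r|\det T|^h .$$
This cancels the determinant in (4). Since $\|y_1-y_2\|\le\lambda\|P\|$, the quantity (3) is at most
$$B\lambda^r\int(\lambda^2\|P\|)^r\,\mathbf 1\{\|Y-T_0^{-1}P\|\le4L+\lambda\|P\|\}\,|\sigma|(d\Gamma).\tag{5}$$

This bound does not depend on the cell, so $\mathcal E(Y)$ is at most the sum of (2) and (5). Integrating over $Y$ and substituting $P=t\lambda^{-4}\Gamma$ gives
$$\int\mathcal E(Y)\,dY\le B\lambda^{-r}\int(1+t\|\Gamma\|)^{r+h^2}\,|\sigma|(d\Gamma)\le B\,t^{2h^2}\lambda^{-r}.\qquad∎$$

## B Convergence

*Proof of Theorem 5.1.* Each entry of $\hat F$ and $\hat g$ has magnitude at most $n$ and $\mathcal O(b+\log(nd))$ binary places. This gives the memory bound.

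Let $G=\hat F+\mu I$ and $\hat w=G^{-1}\hat g$. We have $\mu\|w\|^2\le1$. Comparing the ridge objective at $\hat w$ and at zero gives $\mu\|\hat w\|^2\le n$. Truncation moves a state by at most $\sqrt\mu/n$, so
$$R_ia_i=w^\top\tilde x_i+e_i+\xi_i,\qquad|e_i|\le1/n .$$
Given the states, the $\xi_i$ are independent and centred, with variance at most one.

Take a fresh state $x$ with truncation $\tilde x$. Put $v=\tilde x^\top G^{-1}\tilde x$ and $c_i=\tilde x^\top G^{-1}\tilde x_i$, so that $\sum_ic_i^2\le v$. Then
$$\tilde x^\top(\hat w-w)=\sum_ic_i\xi_i+\sum_ic_ie_i-\mu\,\tilde x^\top G^{-1}w .$$
Given the states, each of the three terms has expected absolute value at most $\sqrt v$. Replacing $\tilde x$ by $x$ on the left changes it by at most $2/\sqrt n$.

With $u=w^\top x$ and $\hat u=\hat w^\top x$, the gap at $x$ is
$$|u|-u\tanh(\sqrt n\,\hat u)\le\min\{2,\;2|u-\hat u|+1/\sqrt n\}.$$
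Its conditional expectation is at most $6\sqrt{\min\{1,v\}}+5/\sqrt n$. Finally,
$$\min\{1,v\}\le\frac{2v}{1+v}=2\,\tilde x^\top(G+\tilde x\tilde x^\top)^{-1}\tilde x .$$
By exchangeability of the $n+1$ states, the right side has expectation at most $2d/(n+1)$. The expected gap is thus at most $6\sqrt{2d/n}+5/\sqrt n\le14\sqrt{d/n}$. ∎

## C Lower-Bound

We prove Theorems 3.3 and 5.3, using the parameters of Appendix A.

**Part I: Construction of the Hard Instance.** For $0\le j\le m$, let $d_j=50h(m-j)+1$. Then $d_m=1$ and $d_0\le d$. For $1\le j\le m$, draw independent standard Gaussian matrices $U_j\in\mathbb R^{d_j\times50h}$, which stay fixed for the whole interaction.

To *encode* a number $v$, draw fresh standard Gaussian pads $z_j\in\mathbb R^{50h}$ and set
$$x^{(m)}=v,\qquad x^{(j-1)}=\begin{pmatrix}z_j\\U_jz_j+\delta x^{(j)}\end{pmatrix}\quad(j=m,\dots,1).$$
The encoding is $x^{(0)}$.

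A *program* has $S\le\lambda^{hr}$ states, an initial distribution and a set of accepting states. At step $i\le N$, on input $x\in\mathbb R^{d_0}$, it moves according to a stochastic matrix $\Phi_i(x)$, where $\Phi_i$ is measurable.

**Proposition C.1.** *Fix a program and $y\in\mathbb R^N$ with $0<\|y\|\le\lambda^2$. Let $g(u)$ be the acceptance probability, averaged over $U_1,\dots,U_m$, when the $i$-th input encodes $uy_i$. Then $|g(1)-g(0)|\le2^{-2d}$.*

Parts II to V prove this proposition.

**Part II: Transition Matrices.** We may assume that each $\Phi_i$ is continuous. Indeed, continuous maps into the stochastic matrices are dense in $L^1$ of the sum of the laws of the $i$-th input at $u=0$ and $u=1$. Replacing $\Phi_i$ by $\Phi_i'$ changes either acceptance probability by at most $\mathbb E\|\Phi_i-\Phi_i'\|_{\rm row}$.

Let $K\subseteq\{1,\dots,N\}$ be a dyadic interval. For $P\in\mathbb R^{d_0\times K}$, let $\Phi^0_K(P)$ be the ordered product of the $\Phi_i$, $i\in K$, evaluated at the columns of $P$. For $j\ge1$ and $P\in\mathbb R^{d_j\times K}$, define
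$$\Phi^j_K(P)=\mathbb E_Z\,\Phi^{j-1}_K\begin{pmatrix}Z\\U_jZ+\delta P\end{pmatrix},\tag{6}$$
where $Z\in\mathbb R^{50h\times K}$ is standard Gaussian.

The map $\Phi_K^j$ is continuous, takes values in the stochastic matrices, and depends on $U_1,\dots,U_j$. Pads at different steps are independent, so $\Phi^j_K$ is the product of the corresponding matrices for the two halves of $K$.

Let $\varepsilon_j$ be the least number such that
$$\mathbb E_{U_1,\dots,U_j}\Big\|\int\Phi^j_K(P_0+tQ\Gamma O)\,\sigma(d\Gamma)\Big\|_{\rm row}\le\varepsilon_j\,t^{2h^2}\tag{7}$$
holds for all dyadic $K$ of length $2^j$, all $P_0$, all $t\ge1$, and all contractions $Q\in\mathbb R^{d_j\times h}$ and $O\in\mathbb R^{h\times K}$. For $j=0$, the matrix $O$ has one column, so $(\star)$ gives $\varepsilon_0=0$.

**Part III: Replacing the Pads.** Fix $1\le j\le m$, a dyadic $K$ of length $2^j$, and a contraction $O\in\mathbb R^{h\times K}$. We construct a signed measure $\varpi$, of total variation at most $B$, on matrices $Z^*\in\mathbb R^{50h\times K}$ of rank at most $10h$.

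Given $\varpi$, define $\tilde\Phi_K^j(P)$ as in (6), but with
$$Z=A^\top O+Z^*,\qquad A\in\mathbb R^{h\times50h}\text{ standard Gaussian},\qquad Z^*\sim\varpi .$$
We will show that, for every $P$,
$$\mathbb E_{U_1,\dots,U_j}\big\|\Phi_K^j(P)-\tilde\Phi_K^j(P)\big\|_{\rm row}\le B\varepsilon_{j-1}.\tag{8}$$

Let $K_1,K_2$ be the halves of $K$. Let $\Pi_i$ project $\mathbb R^K$ onto the vectors that are supported on $K_i$ and orthogonal to the rows of $O$. Then $I-\Pi_1-\Pi_2$ is a projection of rank at most $2h$ whose range contains the rows of $O$. So $I-\Pi_1-\Pi_2-O^\top O$ is positive semidefinite, with rank at most $2h$.

A standard Gaussian $Z$ is therefore a sum of independent terms,
$$Z=A^\top O+Z_0+Z_1+Z_2,$$
where $Z_0$ has rank at most $2h$, and $Z_i$ has independent $\mathcal N(0,\Pi_i)$ rows for $i=1,2$.

Cut each of $Z_1,Z_2$ into $50$ blocks of $h$ rows. Choose $J_i\in\mathbb R^{\ell\times K}$ with $J_i^\top J_i=\Pi_i$. Each block of $Z_i$ can be generated as $\Gamma\Omega J_i$, with its own independent $\Gamma\sim\sigma_1$ and $\Omega$ as in Appendix A.

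Let $\varpi$ be the signed law of $Z_0+Z_1+Z_2$ when all $100$ matrices $\Gamma$ follow $\sigma_0$ instead. The rank is then at most $2h+100\cdot3r=8h$. The total variation is at most $B$ by Lemma A.5.

To prove (8), switch the $100$ matrices from $\sigma_1$ to $\sigma_0$ one at a time. Consider a block of $Z_i$. Fix $U_j$ and all integration variables except the $\Gamma$ of this block. None of them depends on $U_1,\dots,U_{j-1}$.

The factor of $\Phi_K^{j-1}$ for the other half of $K$ is stochastic and does not depend on $\Gamma$. The argument of the factor for $K_i$ has the form $P_0'+tQ'\Gamma O'$, with contractions $Q',O'$ and $t=1+\|U_j\|_{\rm op}$. By (7) at level $j-1$, the switch costs at most $\varepsilon_{j-1}t^{2h^2}$ in expectation over $U_1,\dots,U_{j-1}$.

The other variables have total variation at most $B$, and $\mathbb E\,t^{2h^2}\le B$. Summing over the $100$ switches gives (8).

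**Part IV: Induction over the Layers.** Take $K,P_0,t,Q,O$ as in (7). The measure $\varpi$ does not depend on $P$. By (8), replacing $\Phi_K^j$ with $\tilde\Phi_K^j$ in (7) costs at most $B\varepsilon_{j-1}$.

Fix $Z^*$ and $U_1,\dots,U_{j-1}$. Since $Z^*$ has rank at most $10h$, there is $E\in\mathbb R^{50h\times40h}$ with orthonormal columns and $E^\top Z^*=0$. The matrix $\bar A=AE$ has law $\mathsf g$ and is independent of $A'=A(I-EE^\top)$.

Because $Q$ and $E$ are contractions, we can write $U_j=Q\bar UE^\top+U'$, where $\bar U\sim\mathsf g$ and $U'$ is an independent Gaussian matrix. Using $E^\top Z=\bar A^\top O$, we obtain
$$U_jZ+\delta(P_0+tQ\Gamma O)=Q\,(\bar U\bar A^\top+t\delta\Gamma)\,O+U'Z+\delta P_0 .$$

Now fix $A'$ and $U'$ as well. Then $Z$ is an affine function of $\bar A$. The integrand has the form $\Psi(\bar A,\bar U\bar A^\top+t\delta\Gamma)$, where $\Psi$ is continuous and does not depend on $\bar U$ or $\Gamma$. Apply Lemma A.6, and integrate over the variables we fixed. This gives
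$$\varepsilon_j\le B(\varepsilon_{j-1}+\lambda^{-r}),\qquad\text{and hence}\qquad\varepsilon_j\le(2B)^j\lambda^{-r}.\tag{9}$$

**Part V: Hiding the Labels.** The value $g(u)$ is the acceptance probability of $\mathbb E\,\Phi_K^m(uy^\top)$, with $K=\{1,\dots,N\}$. Let $O$ have first row $y^\top/\|y\|$ and all other rows zero. Define $\tilde g$ from $\tilde\Phi^m_K$ in the same way. By (8), $|g(u)-\tilde g(u)|\le B\varepsilon_{m-1}$ for every $u$.

Fix $Z^*$ and choose $E$ as in Part IV. Here $U_m$ is a single row. Put $\bar u=U_mE$ and $U'=U_m(I-EE^\top)$, and let $\bar a$ be the first row of $AE$. Then
$$U_mZ+\delta uy^\top=\big(\langle\bar u,\bar a\rangle+\delta u\|y\|\big)\,\frac{y^\top}{\|y\|}+U'Z .$$

Condition on everything except $\bar u$. The acceptance probability is then a $[0,1]$-valued function convolved with $\mathcal N(0,\|\bar a\|^2)$, evaluated at $\delta u\|y\|$. The $i$-th derivative of such a convolution is at most $\sqrt{i!}\,\|\bar a\|^{-i}$ in absolute value. Also, $\mathbb E\|\bar a\|^{-i}\le1$ for $i\le r$, because $\bar a$ has $40h$ coordinates.

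For $|u|\le\lambda$ we have $\delta|u|\|y\|\le1/\lambda$. On this interval, $\tilde g$ is therefore within $B\lambda^{-r}$ of its Taylor polynomial $\varphi$ of degree $r-1$ at zero. By (9) and (1),
$$|g(u)-\varphi(u)|\le(2B)^m\lambda^{-r}\le1/\lambda\qquad\text{for }|u|\le\lambda .$$

Since $0\le g\le1$, we have $|\varphi|\le2$ on $[-\lambda,\lambda]$. Markov's inequality for polynomials gives $|\varphi'|\le2r^2/\lambda$ there. Thus
$$|g(1)-g(0)|\le(2r^2+2)/\lambda\le2^{-2d},$$
which proves Proposition C.1.

**Part VI: Verification of the Assumptions.** Let $y$ be a uniform sign and let $x^{(0)}$ be its encoding. Let $z_0\in\mathbb R^{d-d_0}$ be standard Gaussian, and write $z=(z_0,\dots,z_m)$. The state and the reward are
$$x=\frac{(z_0,x^{(0)})}{4d^2},\qquad R=ay .$$

We condition the MDP on $\|U_j\|_{\rm op}\le d$ for all $j$, and each state on $\|z\|\le d$. By Gaussian concentration, this changes the law of $N$ trajectories by at most $(m+N)e^{-d^2/4}\le2^{-2d}$ in total variation.

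The linear map $(z,y)\mapsto(z_0,x^{(0)})$ has norm at most $2d$, so $\|x\|\le1$. The map is invertible, and
$$\|z_j\|\le\|x^{(j-1)}\|,\qquad\|x^{(j)}\|\le(1+d)\lambda^4\|x^{(j-1)}\|.$$
Hence $x\mapsto(z,y)$ is linear, with norm at most $\lambda^{5m}$. In particular, $y=w^\top x$ for some $w$. This gives Assumption 3.1, deterministic rewards, and $J^*=1$.

The conditioned $z$ is rotation invariant, and $(z,y)$ has second moment matrix at least $I/2$. So $\mathbb E[xx^\top]\succeq\frac12\lambda^{-10m}I\succeq\mu I$, which is Assumption 3.2.

**Part VII: Sample Complexity Lower Bound.** Take an algorithm as in Theorem 3.3, and fix the signs $y_1,\dots,y_N$. Build a program that runs the algorithm for $n$ steps, generating $z_0$ itself and supplying the reward $a_iy_i$. At step $n+1$, it plays $\hat\pi$ and accepts if its action equals $y_{n+1}$. It ignores later inputs. This program needs $\max\{2,2^M\}\le\lambda^{hr}$ states.

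Now average over the signs. At $u=0$, the inputs are independent of the signs, so the program accepts with probability $1/2$. At $u=1$, it accepts with probability $(1+\mathbb E[J(\hat\pi)])/2$, up to the conditioning error of Part VI. Proposition C.1 gives
$$\mathbb E[J(\hat\pi)]\le4\cdot2^{-2d}\le2^{-d}.$$
This proves Theorem 3.3. ∎

*Proof of Theorem 5.3.* Use the construction of Part VI with $y\sim\mathcal N(0,1)$, and without conditioning on $z$. Then $x\sim\mathcal N(0,\Sigma)$ with $\mu I\preceq\Sigma\preceq I$, and $y=w^\top x$ has variance one.

The program supplies the labels $y_i$ to the algorithm. At step $n+1$, it accepts with probability $\min\{1,(\hat y(x)-y_{n+1})^2/4\}$. The label vector has norm at most $\lambda^2$ except with probability $N/\lambda^4$.

At $u=0$, the prediction is independent of $y_{n+1}$. Among intervals of a given length, the centred one has the largest Gaussian measure. The acceptance probability is therefore at least $\frac14\mathbb E\min\{4,y^2\}>0.23$.

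By Proposition C.1, the acceptance probability at $u=1$ is at least $0.225$, also after conditioning on the $U_j$. The mean squared error, averaged over the instances, is then at least $0.9$, so this bound holds for some instance. ∎

## D Technical Lemmas

**Lemma D.1.** *If $\tau\ge h+q$, then $\int_{\mathbb R^{h\times q}}D(W)^{-\tau}dW\le C^h$.*

*Proof.* Let $v^\top$ be the last row of $W$, and let $W'$ consist of the other rows. Then
$$D(W)^2=D(W')^2\,\big(1+v^\top(I+W'^\top W')^{-1}v\big).$$
Integrating over $v$ gives
$$D(W')^{-(\tau-1)}\int_{\mathbb R^q}(1+\|u\|^2)^{-\tau/2}du .$$
For $\tau\ge q+1$, the last integral is at most half the area of the unit sphere in $\mathbb R^{q+1}$, which is bounded by a universal constant. Repeat for each of the $h$ rows. ∎

**Lemma D.2.** *Let $\varphi(x)=p(x)e^{-\|x\|^2/2}$ on $\mathbb R^q$, where $p$ is a polynomial of degree at most $s$. For every integer $j\ge0$,*
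$$\int\|x\|^{2j}|\varphi|^2\le(2s+2j+q)^j\int|\varphi|^2 .$$

*Proof.* The function $\varphi$ is a combination of Hermite functions. These are orthogonal eigenfunctions of $-\nabla^2+\|x\|^2$, with eigenvalues at most $2s+q$. Since $-\nabla^2$ is positive semidefinite,
$$\int\|x\|^2|\varphi|^2\le(2s+q)\int|\varphi|^2 .$$
Apply this to the functions $x_{i_1}\cdots x_{i_{j-1}}\varphi$, sum over the indices, and use induction on $j$. ∎
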